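\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\FC}{\mathrm{Forecast}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{\bf Online Improper Learning with an Approximation Oracle:\\
A Short Proof via Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
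\maketitle

\begin{abstract}
Hazan, Hu, Li and Li showed that an approximation oracle for linear
optimization in $\reals^d$ yields an online algorithm with near-optimal
regret over $T$ rounds and $O(d\log T)$ oracle calls per round. We give a
short proof. The player draws a forecast of the next loss vector and plays
the oracle's answer to it. The distribution of the forecast comes from one
run of the center-of-gravity method. This one argument gives both of their
full information guarantees, and shows that their $O(\sqrt T)$ bound needs no
condition on the cone of losses. A lazy variant gives their bandit guarantee.
\end{abstract}

\section{Introduction}

When can an algorithm for an offline optimization problem be turned into an
algorithm for its online version? For linear losses and exact optimization,
\citet{kalai2005} showed that one oracle call per round gives $O(\sqrt T)$
regret.

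For NP-hard problems one usually has only an $\alpha$-approximation
algorithm, and the natural benchmark is $\alpha$ times the loss of the best
fixed decision. \citet{kakade2009} obtained $O(\sqrt T)$ regret against this
benchmark with $O(T)$ calls per round. \citet{garber2017} lowered the count
to $O(\sqrt T\log T)$ and asked whether logarithmically many calls are
enough.

\citet{hazan2018} proved that they are, even in an \emph{improper} setting
where the player's set and the comparison set may differ. They gave two
algorithms. The first uses online mirror descent (OMD), and requires the
regularizer and the cone of losses to satisfy a pairwise non-negative inner
product (PNIP) condition. The second uses continuous multiplicative weight
updates (CMWU). It allows any cone, at the price of a factor $\sqrt{d\log T}$
in the regret.

\subsection{Our Results}

We derive both guarantees from one algorithm with a short analysis
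(Theorems~\ref{thm:regret} and~\ref{thm:calls}). The only outside results
used are Gr\"unbaum's inequality and the minimax theorem.
Table~\ref{tab:results} compares the bounds. The third row implies the first,
and the fourth implies the second. Theorem numbers for \citet{hazan2018}
refer to the arXiv version of April 2018.

\begin{table}[htbp]
\caption{Full information guarantees. $L$ and $R$ bound the norms of losses
and decisions. The regularizer $\varphi$ is $\mu$-strongly convex and exceeds
its minimum by at most $A$ on the comparison set. The first two rows are from
\citet{hazan2018}.}
\label{tab:results}
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & expected regret & oracle calls per round & cone\\
\hline\hline
OMD (Thms.~4.3, 4.11) & $L\sqrt{2AT/\mu}+LR$ &
$\lceil 5d\log((6\sqrt T+\frac4R\sqrt{A/\mu}+4)T)\rceil$ & PNIP\\
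\hline
CMWU (Thm.~5.3) & $LR(7+2\max\{\sqrt{dT\log T},d\log T\})$ &
$O(d\log T)$ on average & any\\
\hline\hline
Algorithm~\ref{alg:main} & $L\sqrt{2AT/\mu}+LR$ &
$\lceil 3d\log(4T)\rceil$ & any\\
\hline
Algorithm~\ref{alg:main}, $\varphi=\frac12\|\cdot\|^2$ & $LR(\sqrt T+1)$ &
$\lceil 3d\log(4T)\rceil$ & any\\
\hline
\end{tabular}
\end{center}
\end{table}

We also recover their bandit result (their Theorem~6.2): $O(T^{2/3})$ regret
with $\widetilde O(T^{2/3})$ oracle calls in total, under the same
assumptions and with no larger constants (Theorem~\ref{thm:bandit}).

\subsection{Our Techniques}

In the earlier reductions an online learner proposes a point $y$, and the
player searches for a mixture of oracle answers that is nearly as good as $y$
against every loss vector. Such a mixture need not exist, and most of the
work goes into handling failure. The OMD algorithm of \citet{hazan2018} moves
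$y$ by Bregman projections during a cutting plane search. It needs PNIP to
keep the old cuts valid, and a separate argument to keep the iterates
bounded. Their CMWU algorithm instead shrinks the learner's domain and
restarts the search, and charges the restarts to the regret bound.

We ask for something that always exists. Let $w$ be a forecast of the loss
vector $f$, let $x$ be the oracle's answer to $w$, and let $x^*$ be a
comparator. The oracle guarantees $w^\top(x-x^*)\le0$, so for any point $y$,
\[
f^\top(x-x^*)\ \le\ (f-w)^\top(x-y)+(f-w)^\top(y-x^*).
\]
Whatever $y$ is, some distribution of $w$ makes the expectation of the first
term at most a tiny tolerance for all $f$ at once, and a plain cutting plane
run finds it. The second term sums to the regret of an ordinary learner that
plays $y$ and is fed the forecast errors $f-w$. The player never has to match
the loss of $y$, so this learner can run on a Euclidean ball. With no failure
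case, infeasible projections, PNIP, the bound on the iterates, the shrinking
domains and the charging argument all become unnecessary.

\subsection{Related Work}

The tools used here are known. Our contribution is to show that they combine
into a proof of the theorems of \citet{hazan2018}. We know of no earlier
proof of those theorems along these lines.

Best responding to calibrated forecasts goes back to \citet{foster1997}; see
also defensive forecasting \citep{vovk2005} and \citet{noarov2023}. The work
closest in method is that of \citet{farina2026}. They obtain forecasts from
an online learner over test functions by solving an \emph{expected
variational inequality} in each round, and then best respond to the forecasts
to minimize $\Phi$-regret. Algorithm~\ref{alg:main} follows their template in
the case of constant deviations. We replace the exact best response by the
improper oracle, and we also give the forecast to the learner as a hint,
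which saves a factor of two. The response-based approachability of
\citet{bernstein2015}, applied to swap regret by \citet{anagnostides2026},
likewise uses a response oracle to avoid projections.

The condition in Definition~\ref{def:forecast} is an expected variational
inequality in the sense of \citet{zhang2025}, who solve it with the method of
\citet{papadimitriou2008}. It also appears in the outgoing minimax theorem of
\citet{foster2021}. Theorem~\ref{thm:forecast} is an instance of the accuracy
certificates of \citet{nemirovski2010}, and Lemma~\ref{lem:ftrl} is the usual
bound for optimistic follow-the-regularized-leader \citep{rakhlin2013}. We
prove both in full.

In the present problem, \citet{garber2017} already ran cutting planes over
the oracle's inputs, and \citet{hazan2018} used centroid cuts for this. Our
bandit algorithm explores with a barycentric spanner
\citep{awerbuch2004,kakade2009}, and takes its regularizer, loss estimator
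and parameters from \citet{hazan2018}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $B(0,r)$ for the closed
Euclidean ball of radius $r$ about the origin, and $\Delta^{k-1}$ for the set
of probability vectors in $\reals^k$. Logarithms are natural. The
\emph{centroid} of a bounded convex set is the mean of the uniform
distribution on it, and belongs to the set.

\begin{lemma}[\citealp{grunbaum1960}]\label{lem:grunbaum}
Let $C$ be a bounded convex set of positive volume in a Euclidean space. Each
side of a hyperplane through the centroid of $C$ contains between $1/e$ and
$1-1/e$ of the volume of $C$.
\end{lemma}

\begin{lemma}[Minimax theorem; see \citealp{sion1958}]\label{lem:minimax}
If $F\subseteq\reals^d$ is nonempty, bounded and convex, and $c_1,\dots,c_k$
are affine functions, then
$\min_{p\in\Delta^{k-1}}\sup_{f\in F}\sum_ip_ic_i(f)
=\sup_{f\in F}\min_ic_i(f)$.
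\end{lemma}

\paragraph{Strong convexity.}
Let $|\cdot|$ be any norm on $\reals^d$, with dual norm $|\cdot|_*$. A
function $h$ is \emph{$\sigma$-strongly convex} if
$h(\lambda y+(1-\lambda)y_0)\le\lambda h(y)+(1-\lambda)h(y_0)
-\frac\sigma2\lambda(1-\lambda)|y-y_0|^2$ for all $y,y_0$ and
$\lambda\in(0,1)$. If $y_0$ minimizes $h$ over a convex set, letting
$\lambda\to0$ gives $h(y)\ge h(y_0)+\frac\sigma2|y-y_0|^2$ on that set.

\section{Online Linear Optimization with an Improper Oracle}

We work in the setting of \citet{hazan2018}. There are nonempty compact sets
$\K,\K^*\subseteq B(0,R)$, a convex cone $W\subseteq\reals^d$, and an oracle
$\Or:W\to\K$ with
\begin{equation}\label{eq:oracle}
w^\top\Or(w)\le w^\top x^*\qquad\text{for all }w\in W,\ x^*\in\K^*.
\end{equation}

\paragraph{The game.}
Put $F:=W\cap B(0,L)$. In round $t=1,\dots,T$ the player picks $x_t\in\K$,
the adversary picks $f_t\in F$, and the player pays $f_t^\top x_t$. The vector
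$f_t$ may depend on earlier rounds, but not on the player's random choices in
round $t$. The regret is
\[
\Reg(T):=\max_{x^*\in\K^*}\sum_{t=1}^Tf_t^\top(x_t-x^*).
\]
After each round the player sees $f_t$ in the \emph{full information}
setting, and only the amount paid in the \emph{bandit} setting.

\paragraph{Approximation oracles.}
An $\alpha$-approximation algorithm for minimizing non-negative linear
functions over $\K\subseteq\reals^d_+$ is an oracle satisfying
\eqref{eq:oracle} with $W=\reals^d_+$ and $\K^*=\alpha\K$. In this case
$\Reg(T)$ is called the \emph{$\alpha$-regret}.

\section{Efficient Online Improper Linear Optimization via Forecasting}
\label{sec:full}

Section~\ref{sec:regret} bounds the regret, given a subroutine that produces
forecasts. Section~\ref{sec:construct} builds the subroutine, and
Section~\ref{sec:calls} counts the calls to $\Or$.

\subsection{Regret Minimization with a Forecasting Oracle}\label{sec:regret}

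\begin{definition}[Forecasting oracle]\label{def:forecast}
Given $\epsilon\in(0,4R)$ and the ability to evaluate an arbitrary map
$g:F\to B(0,2R)$, a \emph{forecasting oracle} $\FC(g,\epsilon)$ returns a
finitely supported distribution $P$ on $F$ such that
\[
\E_{w\sim P}\big[(f-w)^\top g(w)\big]\le\epsilon L
\qquad\text{for all }f\in F.
\]
\end{definition}

Fix a lower semicontinuous regularizer $\varphi:\reals^d\to[0,\infty]$ that
is $\mu$-strongly convex with respect to $|\cdot|$, and a number $A>0$ with
$\varphi\le A$ on $\K^*$. (A strongly convex regularizer as in
\citet{hazan2018} takes this form after subtracting its minimum, extending it
by $+\infty$ outside its domain, and taking its closure.) For a learning rate
$\eta>0$ and $s\in\reals^d$, define
\[
\Phi(s):=\min_{y\in B(0,R)}\Big\{s^\top y+\frac{\varphi(y)}\eta\Big\},
\qquad
Y(s):=\argmin_{y\in B(0,R)}\Big\{s^\top y+\frac{\varphi(y)}\eta\Big\}.
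\]
Between rounds, Algorithm~\ref{alg:main} remembers only the sum $s_t$ of its
past forecast errors.

\begin{algorithm}[htbp]
\caption{Responding to Forecasts}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\epsilon\in(0,4R)$, regularizer $\varphi$, horizon $T$
\STATE $s_1\gets0$
\FOR{$t=1$ \TO $T$}
\STATE $P_t\gets\FC(g_t,\epsilon)$, where $g_t(w):=\Or(w)-Y(s_t-w)$
\STATE Draw $w_t\sim P_t$, play $x_t=\Or(w_t)$, and observe $f_t$
\STATE $s_{t+1}\gets s_t+f_t-w_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For every convex cone $W$, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg(T)]\le\frac A\eta+\frac\eta{2\mu}\sum_{t=1}^T\E|f_t|_*^2
+\epsilon LT.
\]
In particular, if $|\cdot|$ is the Euclidean norm, $\epsilon=\frac RT$ and
$\eta=\frac1L\sqrt{\frac{2\mu A}T}$, then
$\E[\Reg(T)]\le L\sqrt{\frac{2AT}\mu}+LR$.
\end{theorem}

We first bound the regret of the auxiliary points $y_t:=Y(s_t-w_t)$ on the
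forecast errors.

\begin{lemma}\label{lem:ftrl}
Let $f_t,w_t\in\reals^d$ be arbitrary, $s_t=\sum_{j<t}(f_j-w_j)$ and
$y_t=Y(s_t-w_t)$. For every $x^*\in\K^*$,
\[
\sum_{t=1}^T(f_t-w_t)^\top(y_t-x^*)\le
\frac A\eta+\frac\eta{2\mu}\sum_{t=1}^T|f_t|_*^2.
\]
\end{lemma}

\begin{proof}
The function $h(y):=(s_t-w_t)^\top y+\varphi(y)/\eta$ is
$(\mu/\eta)$-strongly convex, and $y_t$ minimizes it over $B(0,R)$. Also
$h(y_t)\ge\Phi(s_t)-w_t^\top y_t$ by the definition of $\Phi$. Hence
\begin{align*}
\Phi(s_{t+1})=\min_{y\in B(0,R)}\{h(y)+f_t^\top y\}
&\ge h(y_t)+f_t^\top y_t
+\min_y\Big\{\frac\mu{2\eta}|y-y_t|^2+f_t^\top(y-y_t)\Big\}\\
&\ge\Phi(s_t)+(f_t-w_t)^\top y_t-\frac\eta{2\mu}|f_t|_*^2.
\end{align*}
Sum over $t$, and use $\Phi(0)\ge0$ and
$\Phi(s_{T+1})\le s_{T+1}^\top x^*+A/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Both $\Or$ and $Y$ take values in $B(0,R)$, so $g_t$ is a valid input to the
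forecasting oracle. Note that $g_t(w_t)=x_t-y_t$. For every $x^*\in\K^*$,
\eqref{eq:oracle} gives $w_t^\top(x_t-x^*)\le0$, and so
\begin{equation}\label{eq:key}
f_t^\top(x_t-x^*)\le(f_t-w_t)^\top(x_t-x^*)
=(f_t-w_t)^\top g_t(w_t)+(f_t-w_t)^\top(y_t-x^*).
\end{equation}
Summing over $t$ and applying Lemma~\ref{lem:ftrl},
\[
\Reg(T)\le\sum_{t=1}^T(f_t-w_t)^\top g_t(w_t)
+\frac A\eta+\frac\eta{2\mu}\sum_{t=1}^T|f_t|_*^2.
\]
Given the earlier rounds and $f_t$, the forecast $w_t$ has law $P_t$. By
Definition~\ref{def:forecast}, each term of the first sum therefore has
expectation at most $\epsilon L$. The second claim follows from
$\|f_t\|\le L$.
\end{proof}

Taking $\varphi=\frac12\|\cdot\|^2$, $\mu=1$ and $A=R^2/2$ gives the
following. Here $Y(s)$ is just $-\eta s$, scaled down to length $R$ if it is
longer.

\begin{corollary}
For every convex cone $W$, Algorithm~\ref{alg:main} with
$\varphi=\frac12\|\cdot\|^2$, $\epsilon=\frac RT$ and
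$\eta=\frac R{L\sqrt T}$ has $\E[\Reg(T)]\le LR(\sqrt T+1)$. If
$\K\subseteq B(0,R)$ and $\K^*=\alpha\K$ with $\alpha\ge1$, then using
$\alpha R$ in place of $R$ gives expected $\alpha$-regret at most
$\alpha LR(\sqrt T+1)$.
\end{corollary}

\subsection{Construction of the Forecasting Oracle}\label{sec:construct}

Algorithm~\ref{alg:forecast} is the center-of-gravity method, run as if $g$
were the gradient of a concave function. Volumes and centroids are taken in
the affine hull of $F$, whose dimension is at most $d$.

\begin{algorithm}[htbp]
\caption{Forecasting Oracle, $\FC(g,\epsilon)$}\label{alg:forecast}
\begin{algorithmic}[1]
\STATE $k\gets\lceil3d\log(4R/\epsilon)\rceil$, \ $F_1\gets F$
\FOR{$i=1$ \TO $k$}
\STATE Let $u_i$ be the centroid of $F_i$, and define
$c_i(f):=(f-u_i)^\top g(u_i)$
\STATE If $c_i$ vanishes on all of $F$, \textbf{return} the point mass at
$u_i$
\STATE $F_{i+1}\gets\{f\in F_i:c_i(f)\ge0\}$
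\ENDFOR
\STATE Find $p\in\Delta^{k-1}$ minimizing $\sup_{f\in F}\sum_ip_ic_i(f)$
\RETURN the distribution with mass $p_i$ at $u_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:forecast}
Algorithm~\ref{alg:forecast} is a forecasting oracle. It evaluates $g$ at no
more than $\lceil3d\log(4R/\epsilon)\rceil$ points, and its output is
supported on those points.
\end{theorem}

\begin{proof}
Only the inequality of Definition~\ref{def:forecast} needs proof, and it is
clear after an early return. Otherwise every step cuts $F_i$ by a hyperplane
through its centroid. Put $\delta:=\epsilon/(4R)\in(0,1)$. By
Lemma~\ref{lem:grunbaum} and $(1-1/e)^3<1/e$, each $F_i$ has positive volume
and
\[
\Vol(F_{k+1})\le(1-1/e)^k\,\Vol(F)<\delta^d\,\Vol(F).
\]
Fix $f\in F$. The set $(1-\delta)f+\delta F$ lies in $F$ and has volume at
least $\delta^d\,\Vol(F)$. So one of its points $f'$ was cut off, that is,
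$c_i(f')<0$ for some $i$. Since $\|f-f'\|\le2\delta L$,
\[
c_i(f)=c_i(f')+(f-f')^\top g(u_i)<2\delta L\cdot2R=\epsilon L.
\]
Thus $\sup_{f\in F}\min_ic_i(f)\le\epsilon L$. By Lemma~\ref{lem:minimax},
the chosen $p$ has $\sum_ip_ic_i(f)\le\epsilon L$ for all $f\in F$, as
required.
\end{proof}

\subsection{The Oracle Complexity of Algorithm~\ref{alg:main}}
\label{sec:calls}

\begin{theorem}\label{thm:calls}
In every round, Algorithm~\ref{alg:main} makes at most
$\lceil3d\log(4R/\epsilon)\rceil$ calls to $\Or$. For $\epsilon=R/T$ this is
$\lceil3d\log(4T)\rceil$.
\end{theorem}

\begin{proof}
Each evaluation of $g_t$ costs one call. By Theorem~\ref{thm:forecast} there
are at most this many evaluations, and $\Or(w_t)$ is among the answers
already received.
\end{proof}

This completes the proof of the last two rows of Table~\ref{tab:results}. The
next two remarks only compare details with \citet{hazan2018}.

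\begin{remark*}[Computation]
As in that paper, we treat centroids and solutions of convex programs as
exactly computable. Evaluating $Y$ is a convex program over a ball. The
program for $p$ is to minimize
$L\|\sum_ip_ig(u_i)+v\|-\sum_ip_iu_i^\top g(u_i)$ over $p\in\Delta^{k-1}$ and
$v$ in the dual cone of $W$, which is their decomposition program plus a
linear term. Approximate centroids, obtained by sampling, also suffice. If
each cut keeps at most $1-\frac1{2e}$ of the volume, the proof of
Theorem~\ref{thm:forecast} holds with $5$ in place of $3$, and the number of
calls is still within their bound.
\end{remark*}

\begin{remark*}[Bounds stated through the iterates]
Their Theorem~4.3 also has an intermediate form, in terms of Bregman
divergences $D_\varphi$ between iterates, that does not use strong convexity.
The same form holds here. Suppose $\varphi$ is strictly convex and is
differentiable at $y_t$ and at a point $y_t'$ with
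$\nabla\varphi(y_t')=\nabla\varphi(y_t)-\eta f_t$. In the proof of
Lemma~\ref{lem:ftrl}, first-order optimality gives
$h(y)\ge h(y_t)+D_\varphi(y,y_t)/\eta$ on the ball, and
\[
D_\varphi(y,y_t)+\eta f_t^\top(y-y_t)
=D_\varphi(y,y_t')-D_\varphi(y_t,y_t')\ge-D_\varphi(y_t,y_t').
\]
So $\frac\eta{2\mu}|f_t|_*^2$ may be replaced by $D_\varphi(y_t,y_t')/\eta$
throughout, and $A$ by $\varphi(x^*)$ for a fixed comparator $x^*$. The
intermediate bound in their Theorem~5.3 has a term counting the restarts of
their algorithm. It has no counterpart here, since there are no restarts.
\end{remark*}

\section{$\alpha$-Regret Minimization with Bandit Feedback}

Now let $W=\reals^d_+$, $\K\subseteq\reals^d_+\cap B(0,R)$ and
$\K^*=\alpha\K$ with $\alpha\ge1$. As in \citet{hazan2018}, the player is
given a barycentric spanner.

\begin{definition}[Barycentric spanner]
Points $q_1,\dots,q_d\in\K$ form a \emph{$\beta$-barycentric spanner} if the
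matrix $M=(q_1,\dots,q_d)$ is invertible and $M^{-1}x\in[-\beta,\beta]^d$ for
all $x\in\K$.
\end{definition}

Take $|x|=\|M^{-1}x\|$ and $\varphi(x)=\frac12|x|^2$. Then
$|f|_*=\|M^\top f\|$, and we may take $\mu=1$ and $A=\alpha^2\beta^2d/2$. We
use the constructions of Section~\ref{sec:full} with radius $\alpha R$ in
place of $R$ and learning rate $\eta/\gamma$ in place of $\eta$, where
$\gamma$ is the exploration probability. Algorithm~\ref{alg:bandit} changes
$s_t$ only when it explores, so it can reuse its forecast distribution in
between. Below, $e_i$ is the $i$-th standard basis vector.

\begin{algorithm}[htbp]
\caption{Responding to Forecasts with Bandit Feedback}\label{alg:bandit}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\epsilon\in(0,\alpha R]$, $\gamma\in(0,1)$, spanner
$q_1,\dots,q_d$, horizon $T$
\STATE $s_1\gets0$
\FOR{$t=1$ \TO $T$}
\STATE Obtain $P_t$ from $s_t$ as in Algorithm~\ref{alg:main}; if $t>1$ and
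$s_t=s_{t-1}$, reuse $P_{t-1}$ and its oracle answers
\STATE Independently draw $w_t\sim P_t$, $b_t\sim\mathrm{Bernoulli}(\gamma)$,
and $i_t$ uniform in $\{1,\dots,d\}$
\IF{$b_t=1$}
\STATE Play $z_t=q_{i_t}$ and set $s_{t+1}\gets s_t+\hat f_t-w_t$, where
$\hat f_t:=d\,(f_t^\top q_{i_t})\,(M^\top)^{-1}e_{i_t}$
\ELSE
\STATE Play $z_t=\Or(w_t)$ and set $s_{t+1}\gets s_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
For every $x^*\in\K$, Algorithm~\ref{alg:bandit} satisfies
\[
\E\Big[\sum_{t=1}^Tf_t^\top(z_t-\alpha x^*)\Big]\le
\frac{\alpha^2\beta^2d}{2\eta}+\frac{\eta L^2R^2d^2}{2\gamma}T
+\gamma LRT+\epsilon LT,
\]
and in expectation it makes at most
$(1+\gamma T)\lceil3d\log(4\alpha R/\epsilon)\rceil$ calls to $\Or$ in total.

In particular, let $T>\beta^2d^3$,
$\eta=\frac{\alpha\beta^{4/3}}{LRT^{2/3}}$, $\epsilon=\frac{\alpha R}T$ and
$\gamma=\frac{\beta^{2/3}d}{T^{1/3}}$. Then the regret bound is at most
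$\alpha LR\big(2d(\beta T)^{2/3}+1\big)$, and the expected number of calls is
$O\big(d^2(\beta T)^{2/3}\log T\big)$.
\end{theorem}

\begin{proof}
In every round, define $x_t=\Or(w_t)$, $y_t=Y(s_t-w_t)$, and $\hat f_t$ by
the formula in the algorithm. The average of $\hat f_t$ over $i_t$ is
$(M^\top)^{-1}M^\top f_t=f_t$, and
$|\hat f_t|_*=d\,f_t^\top q_{i_t}\le dLR$. Lemma~\ref{lem:ftrl} holds for
arbitrary vectors, so we may apply it to the pairs $(\hat f_t,w_t)$ of the
rounds with $b_t=1$:
\[
\sum_{t=1}^Tb_t(\hat f_t-w_t)^\top(y_t-\alpha x^*)\le
\frac{\gamma A}\eta+\frac{\eta L^2R^2d^2}{2\gamma}\sum_{t=1}^Tb_t.
\]
The variables $b_t$ and $i_t$ are independent of each other and of
$(f_t,w_t,y_t)$. Taking expectations and dividing by $\gamma$ gives
\[
\E\Big[\sum_{t=1}^T(f_t-w_t)^\top(y_t-\alpha x^*)\Big]\le
\frac A\eta+\frac{\eta L^2R^2d^2}{2\gamma}T.
\]
This bounds the sum of the last terms in \eqref{eq:key}, applied to the
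comparator $\alpha x^*\in\K^*$. The true loss $f_t$ lies in $F$, so
$\E[(f_t-w_t)^\top g_t(w_t)]\le\epsilon L$ as before. Finally
$f_t^\top(z_t-x_t)\le b_tLR$, because $f_t^\top x_t\ge0$. Adding the three
contributions proves the regret bound.

A new distribution is computed only in round $1$ and after exploration
rounds, so Theorem~\ref{thm:forecast} gives the number of calls. With the
stated parameters, the first two terms of the regret bound both equal
$\frac12\alpha LRd(\beta T)^{2/3}$, and $\gamma T=d(\beta T)^{2/3}$. This
gives the last claim.
\end{proof}

\section{Conclusion and Open Problems}

Playing the oracle's answer to a suitably randomized forecast gives
$O(\sqrt T)$ regret with $O(d\log T)$ calls per round, for any cone of losses
and any strongly convex regularizer. The proof consists of one volume
argument, one telescoping sum, and inequality~\eqref{eq:key}.

\citet{hazan2018} asked whether $\widetilde O(\sqrt T)$ regret is possible
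under bandit feedback with polylogarithmically many calls per round. Our
bandit algorithm keeps exploration and exploitation in separate rounds, and
does not answer that question.

\end{document}
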